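# Tracking Regret for Arbitrary Dynamical Models, and a Converse to Dynamic Mirror Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the minimax tracking regret of online convex programming for an arbitrary dynamical model, up to factors involving only the dimension and logarithms of the horizon. The model need not be contractive, linear or continuous. The regret is governed by just two trajectories that repeatedly separate and rejoin. One forecaster attains this two-trajectory bound for Lipschitz losses, for curved losses and in stochastic filtering. We also prove a converse to the Dynamic Mirror Descent theorem of Hall and Willett. Up to factors of the same kind, a family of models admits their regret guarantee, by any algorithm, if and only if there is a divergence whose growth under the dynamics is paid for by the decrease of an energy function. For volume-preserving models, and for families containing the constant maps, a contraction condition is therefore necessary.

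## 1. Introduction

A dynamical model lets a filter combine observations made at different times. Hall and Willett (2013) brought this idea to prediction of individual sequences. Their Dynamic Mirror Descent (DMD) algorithm has regret controlled by the deviation of the comparator from the model,

$$V=\sum_t\|\theta_{t+1}-\Phi_t(\theta_t)\|. \tag{1}$$

The guarantee requires that $\Phi_t$ not expand a Bregman divergence. This excludes nonlinear oscillators, systems with unstable equilibria and most discontinuous update rules. Two questions remain. What regret is achievable for a general model? Is contraction a feature of the algorithm or of the problem?

We answer both questions. There is a simple way to force regret: find two paths that can be exchanged on each of several time intervals, and let coin flips decide which is better on each interval. Theorem 4 shows that this lower bound is nearly tight **for every model**. For Lipschitz losses in dimension $d$, the gap is $O(\sqrt d\log^{3/2}T)$, and the factor $\sqrt d$ cannot be removed.

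Theorem 10 treats models that are revealed online from an arbitrary family. It characterizes the DMD guarantee by the existence of a divergence $D$ and an energy $U$ with

$$D(\Phi a,\Phi b)+U(\Phi a)+U(\Phi b)\le D(a,b)+U(a)+U(b)+\Delta. \tag{2}$$

The contraction hypothesis of DMD is the case $U=0$, $\Delta=0$.

These results reduce minimax rates to short calculations. Up to logarithms, the rate for an anharmonic oscillator is $T^{3/4}V^{1/4}$. A frictionless pendulum forces regret $\Omega(T/\log T)$ already at $V=1$. Some exponentially unstable models retain the rate $\sqrt{T(1+V)}$.

## 2. Problem formulation

Let $\Theta\subset\mathbb R^d$ be compact and convex, with diameter at most 1 in a norm $\|\cdot\|$. Fix a horizon $T\ge2$ and put $K=\lceil\log_2T\rceil$. The letter $C$ denotes absolute constants.

In round $t$ the Forecaster chooses $\hat\theta_t\in\Theta$, and the Environment reveals a convex loss $\ell_t$, which may include a regularizer. At each point, $\ell_t$ has a subgradient $\nabla\ell_t$ of dual norm at most $G_t\le1$. Write

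$$g_t=\nabla\ell_t(\hat\theta_t),\qquad R_n(\boldsymbol\theta)=\sum_{t\le n}\big[\ell_t(\hat\theta_t)-\ell_t(\theta_t)\big],\qquad \|\mathbf y\|_I=\Big(\sum_{t\in I}G_t^2\|y_t\|^2\Big)^{1/2}.$$

**Definition 1 (Model).** A *model* consists of a totally bounded metric space $X$, 1-Lipschitz read-outs $H_t:X\to\Theta$, and costs $c_t:X\times X\to[0,\infty)$ that are 1-Lipschitz in the second argument. A path $\mathbf u\in X^T$ has comparator $H\mathbf u=(H_t(u_t))_{t\le T}$ and deviation

$$V(\mathbf u)=\sum_{t<T}c_t(u_t,u_{t+1}).$$

Nothing is assumed about the first argument of $c_t$. Thus (1) is covered for arbitrary maps $\Phi_t:\Theta\to\Theta$, with $X=\Theta$. Switching among $N$ models is covered by $X=\Theta\times[N]$, with a switching penalty added to both the cost and the metric. Squared deviations and partially observed states also fit.

Partition $X$ into $W$ *cells* of diameter at most $\varepsilon=1/(2T^2)$, and set $L=\log(TW)$. For $X=\Theta$ we have $L=O(d\log T)$, and switching adds $\log N$. If $X$ consists of the $s$-sparse points of $\Theta$, then $L=O(s\log(dT))$.

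Except in Section 6, the model and the bounds $G_t$ are known in advance. We consider three settings.

1. **Lipschitz losses.** There is no further assumption.
2. **Curved losses.** Here $G_t=1$ and $\ell_t(a)-\ell_t(b)\le x-x^2/4$ for all $a,b\in\Theta$, where $x=\langle\nabla\ell_t(a),a-b\rangle$. Lipschitz exp-concave losses satisfy this after rescaling (Hazan et al., 2007).
3. **Stochastic filtering.** The losses are curved and random. A comparator $\boldsymbol\theta=H\mathbf u$ is fixed beforehand, and
$$0\le\mathbb E[\ell_t(a)-\ell_t(\theta_t)\mid\ell_1,\dots,\ell_{t-1}]\le\|a-\theta_t\|^2\quad\text{for all }a\in\Theta.$$
We measure expected regret against $\boldsymbol\theta$. Linear measurements with bounded centered noise and squared loss are the main example.

Let $\mathcal R_i(V)$ be the minimax regret in setting $i$ against paths of deviation at most $V$. We assume that such a path exists.

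## 3. Tracking regret, entropy, and incremental stability

Zinkevich (2003) bounded tracking regret by path length. Hall and Willett (2013, 2015) obtained $O(\sqrt T(1+V))$ for contractive models. Zhang et al. (2018) improved this to $O(\sqrt{T(1+V)})$ for Euclidean contractions. For curved losses and identity dynamics, the rate is $T^{1/3}V^{2/3}$ (Baby and Wang, 2021). Recent work extends it to general domains (Wang et al., 2026) and finds its dependence on dimension (Li et al., 2026). In their own settings, these results are better than ours in both dimension dependence and running time.

Sequential Rademacher complexity describes regret for general comparator classes (Rakhlin et al., 2015), but it involves the whole class and an adaptive adversary. McGoff and Nobel (2020) show that the exact orbits of a continuous system have sublinear Gaussian width precisely when their entropy is zero. That criterion gives no rate and allows no deviations.

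The tightness of two-point bounds is familiar from the estimation of linear functionals over convex classes (Donoho and Liu, 1991). Our comparator classes are generally nonconvex, and additivity of the cost takes the place of convexity.

Control theory has converse Lyapunov theorems for incremental stability (Angeli, 2002) and for detectability (Allan et al., 2021). Theorem 10 is a counterpart for regret. We know of no earlier converse of this kind, and no earlier two-trajectory characterization of tracking regret.

## 4. Online convex optimization with additive corrections

Both main upper bounds use one aggregation rule. It combines ideas from online chaining (Gaillard and Gerchinovitz, 2015), dictionary methods (Zhang et al., 2023), second-order weights (van Erven and Koolen, 2016) and the constraint reduction of Cutkosky and Orabona (2018).

The rule is given a base sequence $\theta_t^\circ\in\Theta$ and at most $N$ agents of two kinds:

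- a *specialist* is a sequence $p_t\in\Theta$, active on an interval $I$;
- a *correction* is a sequence $\delta_t\in\mathbb R^d$, together with a rate $\lambda>0$.

The entries with index $t$, and the bound $G_t$, are needed only at the start of round $t$. Each agent starts with weight $w=1/N$. For a correction, let $a_t=2G_t\|\delta_t\|$ and $\beta_t=\tanh(\lambda a_t)/a_t$, with $\beta_t=0$ if $a_t=0$. Predict

$$\hat\theta_t\in\arg\min_{a\in\Theta}\|a-y_t\|,\qquad y_t=\frac{\theta_t^\circ+\frac18\sum_{\rm active}wp_t+\sum_{\rm corrections}w\beta_t\delta_t}{1+\frac18\sum_{\rm active}w}.$$

Choose $\nu_t$ of dual norm at most 1 such that

$$\langle\nu_t,y_t-\hat\theta_t\rangle=\|y_t-\hat\theta_t\|,\qquad \langle\nu_t,a-\hat\theta_t\rangle\le0\quad\text{for all }a\in\Theta.$$

It exists by the separation theorem, and we take $\nu_t=0$ if $y_t\in\Theta$. Put $z_t=g_t+G_t\nu_t$, so that $\|z_t\|_*\le2G_t$. Multiply each active specialist's weight by $1+\frac18\langle z_t,\hat\theta_t-p_t\rangle$, and each correction's weight by $1-\beta_t\langle z_t,\delta_t\rangle$.

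**Lemma 2.** *Let $\Lambda=\log(N(2T+1))$. Then $\langle g_t,\hat\theta_t-a\rangle\le\langle z_t,\hat\theta_t-a\rangle$ for all $a\in\Theta$. Moreover, for every agent and every $n\le T$, with sums restricted to $t\le n$,*

$$\sum_t\langle z_t,\hat\theta_t-\theta_t^\circ\rangle\le1, \tag{3}$$

$$-\sum_t\langle z_t,\delta_t\rangle\le\frac\Lambda\lambda+2\lambda\sum_tG_t^2\|\delta_t\|^2, \tag{4}$$

$$\sum_{t\in I}\big(r_t-r_t^2/8\big)\le8\Lambda,\qquad r_t=\langle z_t,\hat\theta_t-p_t\rangle. \tag{5}$$

All lemmas are proved in Section 9.

## 5. Arbitrary dynamical models in online convex programming

**Definition 3 (Braid).** Let $\mathbf u,\mathbf u'$ be paths, and let $\mathcal P$ be a partition of $[T]$ into intervals. A *splice* is a path that agrees with $\mathbf u$ or with $\mathbf u'$ on each interval of $\mathcal P$. The triple $(\mathbf u,\mathbf u',\mathcal P)$ is a *$V$-braid* if every splice has deviation at most $V$. Define

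$$A_i(V)=\sup_{V\text{-braids}}\ \sum_{I\in\mathcal P}\phi_i\big(\|H\mathbf u-H\mathbf u'\|_I\big),$$

where $\phi_1(x)=x$, $\phi_2(x)=\min(x,1)$ and $\phi_3(x)=\min(x^2,1)$.

For example, two paths that meet at the start of each interval form a braid with budget $V(\mathbf u)+V(\mathbf u')$. The quantities $A_i$ involve no game and no randomness.

**Theorem 4.** *For every model,*

$$\mathcal R_1(V)\ge\frac{A_1(V)}4,\qquad \mathcal R_2(V)\ge\frac{A_2(V)}{20},\qquad \mathcal R_3(V)\ge\frac{A_3(V)}{240}.$$

*Conversely, one deterministic forecaster satisfies the following for every path $\mathbf u$, with $V'=V(\mathbf u)+1/T$:*

$$\begin{aligned}
R_T(H\mathbf u)&\le2+C\sqrt L\,(\log T)\,A_1(V')&&\text{for Lipschitz losses},\\
R_T(H\mathbf u)&\le CL\,\big(1+(\log T)\,A_2(V')\big)&&\text{for curved losses},\\
\mathbb E\,R_T(H\mathbf u)&\le CL\,\big(1+(\log T)\,A_3(V')\big)&&\text{in stochastic filtering}.
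\end{aligned}$$

*For the deviation (1) and $V\ge2$, we also have $A_i(V+1)\le13A_i(V)$.*

The forecaster knows neither $V$ nor the setting. For (1) and $V\ge2$, the last statement removes the shift in the budget:

$$\tfrac14A_1(V)\le\mathcal R_1(V)\le2+C\sqrt d\,(\log T)^{3/2}A_1(V).$$

The theorem also identifies the cost of abandoning a generative model. Up to the stated factors, it is the replacement of $\min(x^2,1)$ by $\min(x,1)$.

The proof approximates a path by cheapest paths between its states at dyadic times, much as in the midpoint recursion of Savitch (1970). The *nodes* of level $k\in\{0,\dots,K\}$ are the nonempty sets $((j-1)2^{K-k},\,j2^{K-k}]\cap[T]$. They form a tree with at most $4T$ nodes and at most two children per node.

For a node $I=[s,t]$, put $V_I(\mathbf u)=\sum_{r\in I,\,r<T}c_r(u_r,u_{r+1})$. The *type* of $\mathbf u$ on $I$ is the pair of cells containing $u_s$ and $u_{\min(t+1,T)}$. For each node and each type that occurs, fix a *shortcut*: a path of that type which minimizes $V_I$ to within $\varepsilon$. Also fix a path $\pi^\circ$ which minimizes $V$ to within $\varepsilon$.

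Given $\mathbf u$, let $\pi^I$ be the shortcut of its type on $I$, and set $e_I=\|H\mathbf u-H\pi^I\|_I$.

**Lemma 5.** *Every family of disjoint nodes satisfies $\sum_I\phi_i(e_I)\le A_i(V')$ for $i=1,2,3$. Also, $\|H\mathbf u-H\pi^\circ\|_{[T]}\le A_1(V')$.*

**Proof of the upper bounds in Theorem 4.** Run the rule of Section 4 with base sequence $H\pi^\circ$ and the following agents.

- For each node $I$ and each of its shortcuts $\pi$, use the specialist $H\pi$ on $I$.
- For each such pair and each shortcut $\pi'$ of the parent of $I$, use the correction $\delta=(H\pi-H\pi')\mathbf 1_I$. At the root, take $\pi'=\pi^\circ$.

We may take $N=8TW^4$, so $\Lambda\le CL$. Give each correction the rate $\sqrt\Lambda/\|\delta\|_I$. By (4),

$$-\sum_t\langle z_t,\delta_t\rangle\le3\sqrt\Lambda\,\|\delta\|_I. \tag{6}$$

Corrections with $\|\delta\|_I=0$ satisfy (6) trivially and are omitted.

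Fix $\mathbf u$, write $\boldsymbol\theta=H\mathbf u$, and abbreviate $A_i=A_i(V')$. Let $\delta^I$ be the correction formed from the shortcuts of $\mathbf u$ at $I$ and at its parent. Away from the root, $\|\delta^I\|_I\le e_I+e_{{\rm parent}(I)}$.

*Lipschitz losses.* At a leaf $\{t\}$, the shortcut lies in the cell of $u_t$. Telescoping down the tree, and applying Lemma 5 at each level, gives

$$\Big\|\theta_t-\theta_t^\circ-\sum_I\delta_t^I\Big\|\le\varepsilon,\qquad \sum_I\|\delta^I\|_I\le A_1+3\sum_Ie_I\le(3K+4)A_1. \tag{7}$$

By convexity, (3) and (6),

$$R_T\le\sum_t\langle z_t,\hat\theta_t-\theta_t\rangle\le1+3\sqrt\Lambda\,(3K+4)A_1+2\varepsilon T.$$

*Curved losses.* Call a node *large* if $e_I>1$, and *split* if it is large or has a large descendant. No leaf is split. The large nodes with no large descendant are disjoint, so by Lemma 5 there are at most $A_3$ of them. Hence there are at most $KA_3$ split nodes.

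The maximal unsplit nodes therefore form a partition $\mathcal Q$ with

$$|\mathcal Q|\le1+KA_3,\qquad \sum_{I\in\mathcal Q}e_I^2\le A_3\le A_2.$$

Let $\bar{\boldsymbol\theta}$ equal $H\pi^I$ on each $I\in\mathcal Q$. Put $r_t=\langle z_t,\hat\theta_t-\bar\theta_t\rangle$ and $s_t=\langle z_t,\bar\theta_t-\theta_t\rangle$. The function $x-x^2/4$ increases on $(-\infty,2]$, and $\langle g_t,\hat\theta_t-\theta_t\rangle\le r_t+s_t\le2$. Thus

$$\ell_t(\hat\theta_t)-\ell_t(\theta_t)\le r_t+s_t-\frac{(r_t+s_t)^2}4\le\Big(r_t-\frac{r_t^2}8\Big)+\|\bar\theta_t-\theta_t\|^2+s_t.$$

The first terms sum to at most $8\Lambda|\mathcal Q|$ by (5). The second terms sum to at most $A_3$.

For the third, $\boldsymbol\theta-\bar{\boldsymbol\theta}$ is the sum of the corrections strictly below $\mathcal Q$, up to an error of $\varepsilon$ per round. These nodes and their parents all have $e_I\le1$. Lemma 5 and (6) give

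$$\sum_ts_t\le9\sqrt\Lambda\,(K+1)A_2+2\varepsilon T.$$

*Stochastic filtering.* Curvature and (5) bound the regret against $\bar{\boldsymbol\theta}$ by $8\Lambda|\mathcal Q|$. This sequence is nonrandom, so its expected loss exceeds that of $\boldsymbol\theta$ by at most $\sum_{I\in\mathcal Q}e_I^2\le A_3$. ∎

The remaining assertions of Theorem 4 are proved in Section 9.

The forecaster keeps $O(TW^4)$ weights, a number exponential in $d$. For Lipschitz losses, enumeration can be replaced by calls to a batch trajectory solver, using the random playout idea of Rakhlin et al. (2012).

**Proposition 6.** *Suppose the norm is Euclidean, $G_t=1$ and $T\ge d$. Fix $V$, and let $\mathcal C$ be the closure of $\{H\mathbf u:V(\mathbf u)\le V\}$. With $T^2$ linear optimizations over $\mathcal C$ per round, a forecaster achieves expected regret at most $C(1+\sqrt L\,(\log T)^{3/2}A_1(V+1/T))$ against the best sequence in $\mathcal C$.*

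## 6. Prediction with a family of dynamical models

Now let $\mathcal F$ be any nonempty family of maps $\Theta\to\Theta$, possibly a single map. The Environment announces $G_t$ before round $t$ and announces $\Phi_t\in\mathcal F$ after it. Both may depend on the past, so data-dependent dynamics are included. Put $V_n=\sum_{t<n}\|\theta_{t+1}-\Phi_t(\theta_t)\|$.

**Definition 7 (Trackability).** The family is *$(B,M,\Delta)$-trackable at horizon $T$* if, for every $\eta\in(0,1]$, some deterministic forecaster guarantees

$$R_n(\boldsymbol\theta)\le\frac{B+MV_n+\Delta n}{\eta}+\eta\sum_{t\le n}G_t^2 \tag{8}$$

for all $n\le T$ and all comparators. The three constants are nonnegative.

This is the DMD guarantee. It follows from the one-step lemma of Hall and Willett (2013) by using a constant step size and keeping each round's own gradient bound.

**Definition 8 (Divergence).** A *divergence* is a function $D$ on $\Theta\times\Theta$ with $D(a,a)=0$ and $D(a,b)\ge\|a-b\|^2$. It need not be a Bregman divergence.

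**Definition 9 (Certificate).** A *$(B,M,\Delta)$-certificate* consists of a divergence $D$ and a function $U:\Theta\to\mathbb R$ such that $\Psi(a,b)=D(a,b)+U(a)+U(b)$ has three properties:

- $0\le\Psi\le B$;
- $\Psi$ is $M$-Lipschitz in each argument;
- $\Psi(\Phi a,\Phi b)\le\Psi(a,b)+\Delta$ for all $\Phi\in\mathcal F$, which is (2).

**Theorem 10.** *For every family $\mathcal F$, the following hold.*

*(a) If $\mathcal F$ is $(B,M,\Delta)$-trackable at horizon $T$, then it has a certificate with constants*

$$\big(16(B+\Delta),\ \ 16M+5,\ \ 16(\Delta+B/T)\big).$$

*(b) If $\mathcal F$ has a $(B,M,\Delta)$-certificate, then it is $(\Xi(B+1),\Xi M,\Xi\Delta)$-trackable at horizon $T$, where $\Xi=Cd\log^2T\,\log(T(M+2))$.*

Part (a) loses no factor of dimension and no logarithm. After $\eta$ is tuned, part (b) loses a factor $\sqrt\Xi$. The forecaster in (b) uses $U$ and $M$, but never $D$.

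**Corollary 11 (Necessity of contraction).** *Let $\mathcal F$ be $(B,M,0)$-trackable at every horizon. Suppose that $\mathcal F$ contains all constant maps, or that each of its members is continuous and preserves a Borel probability measure of full support. Then some Lipschitz divergence satisfies $D(\Phi a,\Phi b)\le D(a,b)$ for all $\Phi\in\mathcal F$.*

The family of all maps allowed by the DMD theorem contains the constant maps, so the first hypothesis matches that theorem.

**Proof.** Let $T\to\infty$ in Theorem 10(a). The Arzelà–Ascoli theorem gives a certificate with $\Delta=0$. Setting $a=b$ in (2) shows that $U\circ\Phi\le U$. Under the first hypothesis, $U$ is therefore constant. Under the second, the nonnegative continuous function $U-U\circ\Phi$ has integral zero, so it vanishes. In either case $U$ cancels from (2). ∎

For part (a), we construct $\Psi$ as the value of a one-player game, in the manner of the available storage of Willems (1972). The state is a pair $(a,b)\in\Theta^2$. With $M'=16M+5$ and $\Delta'=16(\Delta+B/T)$, the moves are:

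- *jump* to any $(a',b')$, paying $M'$ times the length $\|a-a'\|+\|b-b'\|$;
- *step* to $(\Phi a,\Phi b)$ for some $\Phi\in\mathcal F$, paying $\Delta'$;
- *toss* a fair coin, collecting $\|a-b\|^2$ and moving to $(a,a)$ or $(b,b)$ according to the outcome.

A *plan* makes a bounded number of moves, each determined by the earlier tosses.

**Lemma 12.** *Under the hypothesis of part (a), every plan has expected net gain at most $16(B+\Delta)$.*

For part (b), we use reference sequences that keep as much energy as possible. This adapts the idea of the standard optimal algorithm of Littlestone (1988).

**Lemma 13.** *Given a $(B,M,\Delta)$-certificate, one can form at most $T(12T(M+1))^d$ reference sequences in $\Theta$, whose entries at time $t$ depend only on $\Phi_1,\dots,\Phi_{t-1}$, with the following property. For every comparator, every $n\le T$ and every $1\le k\le K$, there is a sequence $\boldsymbol\theta^k$ with $\|\theta_t^k-\theta_t\|\le2^{-k}$ for $t\le n$ that follows these references and switches at most $4^kE$ times. Here $E=B+1+2MV_n+\Delta n$.*

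**Proof of Theorem 10.** (a) Let $\Psi(a,b)$ be the supremum of the expected net gain over plans starting at $(a,b)$. The empty plan and Lemma 12 give $0\le\Psi\le16(B+\Delta)$.

Prefixing a jump to a plan shows that $\Psi$ is $M'$-Lipschitz in each argument. Prefixing a step gives $\Psi(\Phi a,\Phi b)\le\Psi(a,b)+\Delta'$. Prefixing a toss gives

$$\Psi(a,b)\ge\|a-b\|^2+\tfrac12\Psi(a,a)+\tfrac12\Psi(b,b).$$

Take $U(a)=\frac12\Psi(a,a)$ and $D(a,b)=\Psi(a,b)-U(a)-U(b)$.

(b) Run the rule of Section 4 with a constant base sequence $\boldsymbol\theta^0$, counted as one more reference. For each $1\le k\le K$, include the difference of any two references on any interval where both are defined, as a correction with rate $\lambda_k=\eta4^k/(18K)$. Then $\Lambda\le Cd\log(T(M+2))$.

The difference $\boldsymbol\theta^k-\boldsymbol\theta^{k-1}$ has entries of norm at most $3\cdot2^{-k}$. It is a sum of at most $1+2\cdot4^kE$ corrections with disjoint supports. With $\Gamma=\sum_{t\le n}G_t^2$, inequalities (3) and (4) give

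$$\begin{aligned}
R_n&\le1+2n2^{-K}+\sum_{k=1}^K\Big[\frac{(1+2\cdot4^kE)\Lambda}{\lambda_k}+18\lambda_k4^{-k}\Gamma\Big]\\
&\le3+\frac{18K\Lambda(1+2KE)}\eta+\eta\Gamma.
\end{aligned}$$

Since $\eta\le1$, this is the claim. ∎

## 7. Examples and results

In this section $G_t=1$ and the deviation is (1). Implied constants may depend on the example.

### 7.1 Polynomial sensitivity and an anharmonic oscillator

Suppose that compositions of at most $n$ consecutive maps are $O(n^\alpha)$-Lipschitz. For an interval $I$ of a $V$-braid, let $v_I$ be the initial distance between the two paths plus their deviations inside $I$.

By the triangle inequality, the initial distances after the first interval sum to at most $3V$: use the deviations of the two paths and of one alternating splice. Hence

$$\sum_Iv_I\le1+5V,\qquad \|\mathbf u-\mathbf u'\|_I\lesssim|I|^{1/2}\min(1,|I|^\alpha v_I).$$

Put $\gamma_1=1/(2\alpha+2)$ and $\gamma_2=\gamma_3=2/(2\alpha+3)$. Since $\min(1,x)\le x^\gamma$ for $0\le\gamma\le1$, interval $I$ contributes $O(|I|^{1-\gamma_i}v_I^{\gamma_i})$ to $A_i$. Hölder's inequality gives

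$$A_i(V)\lesssim T^{1-\gamma_i}(1+V)^{\gamma_i}. \tag{9}$$

For $\alpha=0$, these are the two rates quoted in Section 3.

The oscillator $\Phi(a)=e^{\mathrm i|a|}a$ on the disc $|a|\le1/2$ has $\alpha=1$, and (9) is tight for it. Let $\mathbf u$ be an exact orbit of radius $1/4$. On each block of $2n+1$ rounds, let $\mathbf u'$ start on $\mathbf u$. Using radial kicks, it then spends $n$ rounds at radius $1/4+h$ and $n$ rounds at radius $1/4-h$, where $h\le1/(4n)$.

The phase differences cancel, so the paths can rejoin. Each block costs $4h$ and has $\|\mathbf u-\mathbf u'\|_I\gtrsim hn^{3/2}$. For $A_1$, take $n=\lceil(T/V)^{1/2}\rceil$ and $h=1/(4n)$. For $A_2$ and $A_3$, take $n=\lceil(T/V)^{2/5}\rceil$ and $h=n^{-3/2}/4$. For $1\le V\le T$, Theorem 4 yields

$$\mathcal R_1(V)=\widetilde\Theta(T^{3/4}V^{1/4}),\qquad \mathcal R_2(V),\ \mathcal R_3(V)=\widetilde\Theta(T^{3/5}V^{2/5}).$$

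### 7.2 A pendulum and an unstable focus

Suppose $\Phi$ has a fixed point $p$ and an orbit $(q_j)_{j\in\mathbb Z}$, with $q_0\ne p$, that approaches $p$ exponentially as $j\to\pm\infty$. The separatrix of a frictionless pendulum is an example.

Let one path rest at $p$ while the other runs through $q_{-n},\dots,q_n$ on each block. For a suitable $n=O(\log T)$, every transition between blocks costs at most $1/T$. Therefore $\mathcal R_i(1)\gtrsim T/\log T$ in all three settings, although the pendulum has zero entropy.

Exponential instability alone does not have this effect. Let $\Theta$ be the Euclidean ball of radius $1/2$, let $\Pi$ be the projection onto it, and let $\mathcal F$ consist of the maps $a\mapsto Q\,\Pi(2a)$ with $Q$ orthogonal. Since $\|\Pi(2a)-a\|=\|\Pi(2a)\|-\|a\|$, the functions

$$D(a,b)=\|a-b\|,\qquad U(a)=\tfrac12-\|a\|$$

form a $(1,2,0)$-certificate. Tuning $\eta$ gives regret $\widetilde O(\sqrt{dT(1+V)})$. Yet no Lipschitz divergence is contracted, because points arbitrarily close to the origin separate from it. The energy term in Theorem 10 is therefore needed.

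### 7.3 The dimension factor

Take the identity map on $[0,1]^d$ with the $\ell_\infty$ norm. It has a $(1,1,0)$-certificate, and (9) gives $A_1(1)\le C\sqrt T$. Linear losses with random signs, applied to the coordinates in turn, force regret of order $\sqrt{dT}$ for $T\ge d$. So the factor $\sqrt d$ in the Lipschitz bound of Theorem 4, and the factor $d$ in $\Xi$, cannot be removed.

## 8. Conclusion and future directions

Up to dimension and logarithmic factors, pairs of trajectories determine how well a dynamical model can be tracked. The guarantee of DMD requires contraction, apart from expansion that is paid for by dissipated energy.

We have not determined the optimal logarithmic factors. The converse concerns the guarantee (8), in which gradient bounds vary between rounds. For constant bounds, Theorem 4 gives the rate, but we do not have an equally simple certificate. It also remains to identify noncontractive models that admit updates as cheap as those of DMD.

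## 9. Proofs

**Proof of Lemma 2.** The first assertion holds because $\langle\nu_t,\hat\theta_t-a\rangle\ge0$. All weights stay positive. Consider the sum of the weights plus the left side of (3). It starts at no more than 1, and its increment in round $t$ is

$$\Big(1+\tfrac18\sum_{\rm active}w\Big)\langle z_t,\hat\theta_t-y_t\rangle.$$

This is nonpositive, since $\langle z_t,\hat\theta_t-y_t\rangle=\langle g_t,\hat\theta_t-y_t\rangle-G_t\|\hat\theta_t-y_t\|$. Inequality (3) follows. Its left side is at least $-2T$, so no weight exceeds $2T+1$. Hence the logarithms of any agent's update factors sum to at most $\Lambda$.

For a specialist, $\log(1+x)\ge x-x^2$ on $[-\frac14,\frac14]$ gives (5). For a correction and $|x|\le a_t$, convexity gives

$$e^{\lambda x}\le\cosh(\lambda a_t)(1+\beta_tx)\le e^{\lambda^2a_t^2/2}(1+\beta_tx).$$

Taking $x=-\langle z_t,\delta_t\rangle$ and summing logarithms gives (4). ∎

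**Proof of Lemma 5.** Add leaves to extend the family to a partition $\mathcal P$. Let $\mathbf u'$ equal $\pi^I$ on each $I\in\mathcal P$, and let $\mathbf v$ be a splice of $\mathbf u$ and $\mathbf u'$.

On $I=[s,t]$, the splice agrees with some $\mathbf p\in\{\mathbf u,\pi^I\}$. If $t<T$, both $v_{t+1}$ and $p_{t+1}$ lie in the cell of $u_{t+1}$. The Lipschitz property of $c_t$ and the choice of shortcut give

$$V_I(\mathbf v)\le V_I(\mathbf p)+\varepsilon\le V_I(\mathbf u)+2\varepsilon.$$

Summing over $I$ shows that $(\mathbf u,\mathbf u',\mathcal P)$ is a $V'$-braid. Finally, $\mathbf u$ and $\pi^\circ$ form a $V'$-braid with one interval. ∎

**Proof of the lower bounds in Theorem 4.** Fix a $V$-braid. Write its two comparators as $m_t\pm b_t/2$, and put $r_t=\|b_t\|\le1$. Choose unit dual vectors $f_t$ with $\langle f_t,b_t\rangle=r_t$. We use Khintchine's inequality: $\mathbb E|\sum_t\xi_tx_t|\ge\|x\|_2/\sqrt3$ for independent uniform signs $\xi_t$.

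*Lipschitz losses.* Take $\ell_t(a)=-\xi_tG_t\langle f_t,a-m_t\rangle$. Every forecaster has expected loss zero. The best splice has loss $-\frac12\sum_I|\sum_{t\in I}\xi_tG_tr_t|$. The expected regret is therefore at least $\frac14\sum_I\|\mathbf b\|_I$.

*Curved losses.* In each interval $I$, choose a minimal initial segment $J$ with $\omega=\|\mathbf b\|_J\ge\min(\|\mathbf b\|_I,1)$. Then $\omega^2\le2$. Use the zero loss outside these segments, and on them use

$$\ell_t(a)=\tfrac14\big(\langle f_t,a-m_t\rangle-\xi_t\big)^2. \tag{10}$$

The gradient is $f_t$ times a number in $[-1,1]$, so this loss is curved.

In each round of $J$, the Forecaster's expected loss is at least $1/4$, while the comparators lose $\frac14(1\mp\xi_tr_t+r_t^2/4)$. The expected regret on $I$ against the better comparator is at least

$$\tfrac14\big(\omega/\sqrt3-\omega^2/4\big)\ge\omega/20.$$

*Stochastic filtering.* We follow Assouad's method. Choose a splice $\boldsymbol\theta$ by independent uniform signs $\sigma_I$. Use (10) on the same segments, now with conditionally independent signs $\xi_t$ of mean $\sigma_Ir_t/2$. The expected excess loss of $a$ is $\frac14\langle f_t,a-\theta_t\rangle^2$, as setting 3 requires.

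Changing one sign $\sigma_I$ gives two laws $P,Q$ for the data with ${\rm KL}(P\|Q)\le\sum_{t\in J}r_t^2\le2$. We use $\int\min(dP,dQ)\ge\frac12e^{-{\rm KL}(P\|Q)}$ (Tsybakov, 2009, Lemma 2.6). Since $(x-r/2)^2+(x+r/2)^2\ge r^2/2$, the expected regret in round $t\in J$ is at least $r_t^2/(32e^2)$. Summing over rounds completes the proof. ∎

**Proof that $A_i(V+1)\le13A_i(V)$.** Take a $(V+1)$-braid for (1). Let $\bar c_t$ be the largest cost of transition $t$ over all splices. The two paths and the two alternating splices realize every possible transition, so $\sum_t\bar c_t\le4(V+1)$.

Cut $[T]$ greedily into windows whose internal transitions have total $\bar c_t$ at most $V-1$. There are at most $1+4(V+1)/(V-1)\le13$ windows.

The restriction of the braid to a window extends to a $V$-braid. Before the window, both paths follow a common exact orbit, and entering the window costs at most 1. After it, each path follows its own exact orbit, and the last interval is extended to $T$. The claim follows because each $\phi_i$ is nondecreasing and satisfies $\phi_i(\sqrt{x^2+y^2})\le\phi_i(x)+\phi_i(y)$. ∎

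**Proof of Proposition 6.** Translate so that $0\in\Theta$. Let $S(\mathbf y)=\max_{\boldsymbol\theta\in\mathcal C}\sum_t\langle y_t,\theta_t\rangle$. Let $\zeta_t$ be independent standard Gaussian vectors, and put $\sigma=2\sqrt{\log T}$. Define

$$h_t(y)=\mathbb E\,S(-g_1,\dots,-g_{t-1},y,\sigma\zeta_{t+1},\dots,\sigma\zeta_T),\qquad \mu_t=\mathbb E\,\nabla h_t(\sigma\zeta_t).$$

The function $h_t$ is convex and 1-Lipschitz. The point $\mu_t\in\Theta$ is the expected $t$-th entry of a maximizer.

Write $-g_t=\tau e$, with $e$ a unit vector and $0\le\tau\le1$. Let $k(x)=\mathbb E\,h_t(xe+\sigma\zeta_t^\perp)$, where $\zeta_t^\perp$ is the component orthogonal to $e$. Jensen's inequality gives $h_t(-g_t)\le k(\tau)$. For a standard normal $Z$, integration by parts gives

$$\mathbb E\,h_t(\sigma\zeta_t)-\langle g_t,\mu_t\rangle=\mathbb E\big[k(\sigma Z)(1+\tau Z/\sigma)\big].$$

Replacing $k$ by a supporting line at $\tau$ turns the right side into $k(\tau)$. The remainder is nonnegative and at most $2|\sigma Z-\tau|$. The weight $1+\tau Z/\sigma$ is negative only if $Z<-\sigma$. The right side is thus at least

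$$k(\tau)-4\,\mathbb E[Z^2;Z<-\sigma]\ge k(\tau)-C/T.$$

These inequalities telescope, so the predictions $\mu_t$ have regret at most $\sigma\,\mathbb E S(\boldsymbol\zeta)+C$. Apply (7) and the Gaussian maximal inequality to the at most $4TW^4$ normalized corrections. This gives

$$\mathbb E S(\boldsymbol\zeta)\le C\sqrt L\,K\,A_1(V+1/T)+\varepsilon T\sqrt d.$$

Finally, predict the average of the $t$-th entries of $T^2$ independent maximizers. Its expected distance from $\mu_t$ is at most $1/T$. The bound on linearized regret holds for every gradient sequence, so sampling adds at most 1. ∎

**Proof of Lemma 12.** Suppose a run of the plan makes $S$ steps. They divide the run into $S+1$ periods, which we use as rounds. Let $j_t$ be the total jump length in period $t$, and put $J=\sum_tj_t$.

Suppose the first toss of period $t$ occurs at $(a,b)$. Put $r_t=\|a-b\|$, and choose a unit dual vector $f$ with $\langle f,b-a\rangle=r_t$. Announce $G_t=r_t/4$ and use the loss

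$$\ell_t(x)=-\xi_tG_t\big\langle f,\ x-\tfrac{a+b}2\big\rangle,$$

where $\xi_t=1$ if $b$ wins the toss and $\xi_t=-1$ otherwise. In a period with no toss, set $r_t=G_t=0$ and use the zero loss. At the end of the period, announce the map used by the plan. Restart the forecaster for $\eta=1$ every $T$ rounds. Its expected total loss is zero.

At each moment of the completed run, mark the component that wins the next toss, or the first component if no toss remains. The marked point does not move at a toss. It follows $\Phi$ at a step, and it moves by at most the jump length at a jump. Let $\theta_t$ be its position at the end of period $t$.

This comparator has deviation at most $J$. Also, $\theta_t$ is within $j_t$ of the winner of the first toss of period $t$, so $\ell_t(\theta_t)\le-r_t^2/8+j_t/4$. Summing (8) over the at most $1+S/T$ runs of the forecaster gives

$$\mathbb E\Big[\sum_t\frac{r_t^2}8-\frac J4\Big]\le\mathbb E\Big[B\Big(1+\frac ST\Big)+MJ+\Delta(1+S)+\sum_t\frac{r_t^2}{16}\Big].$$

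Rearranging,

$$\mathbb E\sum_tr_t^2\le16(B+\Delta)+(16M+4)\,\mathbb EJ+\Delta'\,\mathbb ES.$$

Any later toss in a period collects at most the jump length since the preceding toss, because that toss left the pair on the diagonal and $\Theta$ has diameter at most 1. Such tosses collect at most $J$ in total. The plan pays $(16M+5)J+\Delta'S$, which proves the lemma. ∎

**Proof of Lemma 13.** Since $U(a)=\Psi(a,a)/2$, the function $U$ is $M$-Lipschitz with values in $[0,B/2]$. Put $\epsilon=1/(4T(M+1))$, and take an $\epsilon$-net of $\Theta$ with at most $(3/\epsilon)^d$ points.

Fix a start time $s$ and a net point $q$. For a sequence $\mathbf y=(y_s,\dots,y_t)$ in $\Theta$, let

$$\kappa(\mathbf y)=\|y_s-q\|+\sum_{r=s}^{t-1}\|y_{r+1}-\Phi_r(y_r)\|.$$

For each $t\ge s$, choose a sequence that maximizes $U(y_t)-M\kappa(\mathbf y)$ to within $\epsilon$. Its endpoint is the reference value $p_t^{s,q}$. At $t=s$ we take $p_s^{s,q}=q$, which is optimal because $U$ is $M$-Lipschitz.

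For any two such sequences, iterating the certificate inequalities gives

$$\Psi(y_t,y_t')\le2U(q)+M\kappa(\mathbf y)+M\kappa(\mathbf y')+\Delta(t-s).$$

Apply this to the near-maximizer and to $\mathbf y'=(\theta_s,\dots,\theta_t)$. Near-optimality and the lower bound on $D$ yield

$$\|\theta_t-p_t^{s,q}\|^2\le2\big[U(q)-U(\theta_t)+M\kappa(\mathbf y')\big]+\epsilon+\Delta(t-s).$$

If $\|q-\theta_s\|\le\epsilon$, then, since $(4M+1)\epsilon\le1/T$,

$$\|\theta_t-p_t^{s,q}\|^2\le2\big[U(\theta_s)-U(\theta_t)\big]+2M(V_t-V_s)+\Delta(t-s)+\frac1T. \tag{11}$$

To build $\boldsymbol\theta^k$, start a reference at a net point within $\epsilon$ of $\theta_1$. Whenever the current reference is more than $2^{-k}$ from $\theta_t$, switch to a reference started at time $t$ within $\epsilon$ of $\theta_t$. Since $\epsilon\le2^{-K}$, the required accuracy holds in every round.

At each switch, the left side of (11) exceeds $4^{-k}$. The right sides telescope over successive switches and sum to at most $E$. Hence there are at most $4^kE$ switches. ∎
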